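\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\title{Local Minima of the CRPS in the Generalized Beta-Prime Family\\ and a Transition at Tail Index One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Continuous Ranked Probability Score (CRPS) as an objective for fitting all four parameters of a generalized Beta-prime distribution, with the limiting distributions of the family included as a boundary. Suppose that the data are independent draws from a generalized Beta-prime distribution. If its tail index is at least $1$, then with probability tending to one the sample CRPS has a single local minimum and no other interior stationary point. If the tail index lies strictly between $1/2$ and $1$, the population objective keeps this property, but for large samples a spurious local minimum is present with probability bounded away from zero. The likelihood has a local maximum on the boundary for every nonconstant sample.
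\end{abstract}

\section{Introduction}

Proper scoring rules serve two purposes in probabilistic modeling: they rank forecasts, and they supply the loss by which a forecast model is fitted. A rule widely used in both roles is the Continuous Ranked Probability Score (CRPS, \cite{GR}). For a predictive variable $X$ with distribution $F$ and an observation $y$ it is
\begin{equation}\label{eq:crps}
CRPS(F|y)=\int_\R\left(\Prob(X\le x)-\ind_{\{y\le x\}}\right)^2\dd x .
\end{equation}
Minimizing the mean of Eq.~\eqref{eq:crps} over a training sample is standard in weather prediction (e.g.\ \cite{Geb,EMOS}), and is one of the main uses of closed forms for the score \cite{JKL}.

A closed form makes the objective cheap to evaluate, but it does not say whether a minimum found numerically is the right one. The theory of the estimator (e.g.\ \cite{WZ,YS}) concerns the global minimizer, while software returns a local one. In a location-scale family the two agree, because the CRPS is convex in the quantile function. That argument is lost once shape parameters are fitted.

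LeDuc \cite{LeDuc} recently derived the CRPS of a generalized Beta-prime distribution with finite mean. This distribution has density
\begin{equation}\label{eq:gbp}
\frac{p}{qB(\alpha,\beta)}\,\frac{(x/q)^{\alpha p-1}}{(1+(x/q)^p)^{\alpha+\beta}},\qquad x>0,
\end{equation}
and is a standard model for incomes and insurance losses \cite{KK,McD}. It contains the Singh-Maddala ($\alpha=1$), Dagum ($\beta=1$) and log-logistic distributions. Its \emph{tail index} is $\beta p$. The mean is finite when $\beta p>1$, and the CRPS is finite when $\beta p>1/2$. There are three shape parameters, and a fit can also drift toward one of several limiting distributions \cite{Cheng,KK,Pre}. We therefore add these limits to the family as a boundary, and call a point \emph{critical} if it is an interior stationary point or a local minimum anywhere.

In this work we will show the following when the data come from Eq.~\eqref{eq:gbp} with tail index $\zeta>1/2$.
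\begin{enumerate}
\item The true parameter is the only critical point of the population objective (Theorem \ref{thm:pop}).
\item For an independent sample, the mean CRPS has exactly one critical point with probability tending to one \emph{if and only if} $\zeta\ge1$ (Theorems \ref{thm:sample} and \ref{thm:heavy}). For $\zeta\ge1$ uniqueness also survives small misspecification, under a tail condition (Theorem \ref{thm:stable}).
\item The likelihood has a local maximum on the boundary, which almost surely is not global once the sample is large (Proposition \ref{prop:lik}).
\end{enumerate}

The closest earlier work that we know of is by Alon, Globerson and Wiesel \cite{AGW}. They rule out spurious local minima of the population Gaussian-kernel score for a Gaussian mean, a rank-one covariance and a symmetric two-component mixture. Mei, Bai and Montanari \cite{MBM} transfer population landscapes to samples for smooth losses on a bounded parameter set. Such a transfer does not reach the singular boundary or the unbounded part of our parameter space, and Theorem \ref{thm:heavy} shows that its conclusion can be false there. Uniqueness theorems for likelihoods include those for the Cauchy family \cite{Copas}, ARMA models \cite{AS} and the generalized extreme value family \cite{ZS}. Counting sign changes is a classical method in the theory of Chebyshev systems and nonlinear approximation \cite{Braess,KS}, and we borrow it from there. We are not aware of an earlier result on the local minima of the CRPS for Eq.~\eqref{eq:gbp}.

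\section{The Generalized Beta-Prime Family and Its Limits}

We work with $T=\log X$. From now on $F(t)=\Prob(T\le t)$, $\bar F=1-F$ and $f=F'$, so the integral in Eq.~\eqref{eq:crps} carries the weight $e^t\dd t$. The norm and inner product are those of $L^2=L^2(\R,e^t\dd t)$. Positive constants $C$ and $c$ may change from line to line.

Let $\Theta^+$ be the set of $\theta=(m,\tau,a,b)$ with $m\in\R$ and with $\tau,a,b\ge0$ not all zero. For $u>0$ put
\begin{equation}\label{eq:psi}
\psi(m+u)=\frac1{b+r(u)},\qquad \psi(m-u)=\frac{-1}{a+r(u)},\qquad r(u)=\frac{a+b}{e^{(a+b)u/\tau}-1}.
\end{equation}
Here $r(u)=\tau/u$ if $a+b=0$, $r(u)=0$ if $\tau=0$, and $1/0=\infty$. Let $f_\theta$ be the density proportional to $\exp(-\int_m^t\psi)$. Since $\psi$ is nondecreasing, $f_\theta$ is log-concave with mode $m$. Hence $F_\theta$ and $\bar F_\theta$ are log-concave as well.

Logarithmic differentiation shows that the interior $\tau,a,b>0$ is the family \eqref{eq:gbp}, with
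\[
a=\frac1{\alpha p},\qquad b=\frac1{\beta p},\qquad \tau=\frac{a+b}p,\qquad m=\log q+\frac1p\log\frac\alpha\beta .
\]
When $\tau>0$ and $ab=0$, the variable $X$ is generalized Gamma, inverse generalized Gamma or lognormal. When $\tau=0$,
\begin{equation}\label{eq:laplace}
f_\theta(t)=\frac{e^{(t-m)/a}}{a+b}\quad(t<m),\qquad f_\theta(t)=\frac{e^{-(t-m)/b}}{a+b}\quad(t>m),
\end{equation}
and $X$ is double Pareto ($a,b>0$), Pareto ($a=0$) or a power function variable ($b=0$).

\begin{lemma}\label{lem:compact}
(a) The map $\theta\mapsto f_\theta(t)$ is continuous at each $\theta\in\Theta^+$ with $m\ne t$. Given $\theta\in\Theta^+$ and $0<\lambda<1/b$, all densities with parameter near $\theta$ are bounded by
\begin{equation}\label{eq:envelope}
C\min(e^{ct},e^{-\lambda t}).
\end{equation}
(b) If every $F_{\theta_n}$ gives mass at least $\delta>0$ to a fixed bounded interval, then along a subsequence either $\theta_n$ converges in $\Theta^+$, or $m_n$ converges and $\tau_n,a_n,b_n\to0$. In the second case $F_{\theta_n}$ tends to a point mass.
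\end{lemma}
\begin{proof}
The quantity $r(u)$ is continuous in $\theta$ and satisfies $0\le r(u)\le\tau/u$. This gives the pointwise convergence of $\exp(-\int_m^t\psi)$ and the bound \eqref{eq:envelope} for it. The normalizing constants then converge by dominated convergence, which proves (a).

For (b), let $\sigma=a+b+\sqrt\tau$. The variable $(T-m)/\sigma$ has parameter $(0,\tau/\sigma^2,a/\sigma,b/\sigma)$, which lies in a fixed compact subset of $\Theta^+$. By (a) its density is at most $Ce^{-c|z|}$ with absolute constants. The hypothesis therefore bounds first $\sigma_n$ and then $m_n$.
\end{proof}

Since $\psi$ determines $\theta$, the lemma shows that convergence in $\Theta^+$ is the same as weak convergence. It also shows that $\Theta^+$ consists of all nondegenerate weak limits of the family \eqref{eq:gbp} on $(0,\infty)$. From Eq.~\eqref{eq:envelope} and $\psi\le1/b$ we see that $\bar F_\theta\in L^2$ exactly when $b<2$. The CRPS is thus finite exactly on
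\[
\Theta=\{\theta\in\Theta^+:b<2\},
\]
and $\theta\mapsto\bar F_\theta$ is continuous from $\Theta$ to $L^2$.

When $\tau>0$, the function $\psi$ solves the Riccati equation
\begin{equation}\label{eq:riccati}
\psi'=P(\psi),\quad \psi(m)=0,\qquad P(y)=\frac{(1+ay)(1-by)}\tau=c_0+c_1y-c_2y^2,
\end{equation}
and $\psi'>0$. We use $(m,c_0,c_1,c_2)\in\R\times(0,\infty)\times\R\times[0,\infty)$ as coordinates on $\{\tau>0\}$. A direction $(d,d_0,d_1,d_2)$ in these coordinates is \emph{admissible} unless $c_2=0$ and $d_2<0$. We attach to it the polynomial $Q(y)=d_0+d_1y-d_2y^2$.

\begin{lemma}\label{lem:smooth}
In these coordinates $F_\theta(t)$ is continuously differentiable up to $c_2=0$, and its partial derivatives obey locally uniform bounds of the form \eqref{eq:envelope}. The derivatives $v,g,h$ of $F,\log f,\psi$ in a given direction satisfy
\begin{equation}\label{eq:tangent}
v'=fg,\qquad g'=-h,\qquad h'=P'(\psi)h+Q(\psi),\qquad v(\pm\infty)=0,
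\end{equation}
and $v\equiv0$ only for the zero direction.
\end{lemma}
\begin{proof}
Differentiating Eq.~\eqref{eq:riccati} gives the equation for $h$, with $h(m)=-c_0d$. Its solution is
\[
h(t)=P(\psi(t))\left(-d+\int_m^t\frac{Q(\psi(s))}{P(\psi(s))}\dd s\right).
\]
Since $P$ is concave, $P(\psi(s))\ge\min\{c_0,P(\psi(t))\}$ for $s$ between $m$ and $t$. Also $P(y)\le C(1+|y|)$. Hence $|h|\le C(1+|t|)(1+|\psi|)^3$. With $\Psi=\int_m^t\psi\ge0$, Eq.~\eqref{eq:riccati} gives $|\psi|\le C(1+|t|+\Psi)$. The derivative of $e^{-\Psi}$ in our direction is therefore at most $C(1+|t|+\Psi)^5e^{-\Psi}$ in absolute value. This has a bound of the form \eqref{eq:envelope} for every $\lambda<1/b$, so we may differentiate under the integrals that define the normalizing constant, $F$ and $\bar F$. Finally, $v\equiv0$ forces $h\equiv0$, and then $Q=0$ and $d=0$.
\end{proof}

These coordinates break down at $\tau=0$. There we will use the fact that increasing $\tau$ adds independent noise to $T$. The exponential series behind this is classical (see \cite{BKS}). We write $\mathrm{d}f$ for the distributional derivative of $f$, which is a finite signed measure.

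\begin{lemma}\label{lem:noise}
Let $\theta\in\Theta^+$ have $a+b>0$, and put $s=\tau/(a+b)$. For $\tilde s>s$, let $\tilde\theta$ have $\tilde\tau=(a+b)\tilde s$ and the same values of $a$, $b$ and $\E T$ as $\theta$. Then
\begin{equation}\label{eq:noise}
F_{\tilde\theta}-F_\theta=\tfrac12V\,\kappa*\mathrm{d}f_\theta
\end{equation}
for a number $V>0$ and a probability density $\kappa$. If $\theta$ is fixed and $s>0$, then $V\ge c(\tilde s-s)$ as $\tilde s\downarrow s$. For each real $z$, $\int e^{zt}\kappa(t)\dd t\to1$ as $\tilde s\to0$, uniformly in the other parameters.
\end{lemma}
\begin{proof}
In the interior $s=1/p$ and $\E e^{zT}=q^z\Gamma(\alpha+sz)\Gamma(\beta-sz)/(\Gamma(\alpha)\Gamma(\beta))$. The Weierstrass product for $\Gamma$ turns this into the identity in law
\begin{equation}\label{eq:series}
T-\E T=\sum_{k\ge0}\left(b_k(E_k-1)-a_k(E_k'-1)\right).
\end{equation}
Here the $E_k,E_k'$ are independent standard exponentials, $a_0=a$, $b_0=b$, and for $k\ge1$
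\[
a_k=\frac{as}{s+ka},\qquad b_k=\frac{bs}{s+kb}\qquad(0/0=0).
\]
Since $a_k,b_k\le s/k$ for $k\ge1$, Eq.~\eqref{eq:series} extends by continuity to all $\theta$ with $a+b>0$.

The scales with $k\ge1$ are nondecreasing in $s$, and strictly increasing unless they vanish identically. An exponential of scale $\tilde x$ is the sum of one of scale $x<\tilde x$ and an independent variable, because
\[
\frac{1-xz}{1-\tilde xz}=\frac x{\tilde x}+\left(1-\frac x{\tilde x}\right)\frac1{1-\tilde xz}.
\]
So $\tilde T=T+W$ in law, where $W$ is independent of $T$, centered, and of variance
\[
V=\sum_{k\ge1}(\tilde a_k^2-a_k^2+\tilde b_k^2-b_k^2)\in(0,4\tilde s^2).
\]
The term $k=1$ gives the lower bound on $V$. For $\tilde s|z|\le1/2$,
\[
\log\E e^{zW}=\sum_{k\ge1}\left(\int_{b_k}^{\tilde b_k}\frac{xz^2\dd x}{1-xz}+\int_{a_k}^{\tilde a_k}\frac{xz^2\dd x}{1+xz}\right)=\tfrac12Vz^2\left(1+O(\tilde s|z|)\right).
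\]
Take $\kappa(t)=(2/V)\left(\E(W-t)_+-(-t)_+\right)$. This is a probability density, and $\frac12V\kappa''$ is the law of $W$ minus the unit mass at $0$, which gives Eq.~\eqref{eq:noise}. Its moment generating function is $2(\E e^{zW}-1)/(Vz^2)$, which tends to $1$ as claimed.
\end{proof}

\section{The Population CRPS of the Generalized Beta-Prime Family}

Let $G$ be the distribution function of the logarithm of the data, with $\bar G\in L^2$, and define
\[
R_G(\theta)=\|\bar F_\theta-\bar G\|^2=\int_\R(F_\theta-G)^2e^t\dd t,\qquad\theta\in\Theta .
\]
If the data have a finite mean, and in particular if $G$ is an empirical distribution, the mean CRPS is $R_G(\theta)+\langle G,\bar G\rangle$. In general $R_G$ is the divergence associated with the score. A \emph{critical point} of $R_G$ is a local minimum on $\Theta$, or an interior point at which the gradient vanishes.

Throughout, $F_*=F_{\theta_*}$ is a fixed generalized Beta-prime distribution with tail index $\zeta>1/2$. Thus $\theta_*$ is interior and $\bar F_*(t)\sim Ce^{-\zeta t}$ as $t\to\infty$.

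The family is preserved by translations and dilations of $T$. When $a,b>0$ it is also preserved by tilting $f$ to a multiple of $e^{zt}f$ for small $z$. By Lemma \ref{lem:compact}(a) we may differentiate $R_G$ along these two-sided curves. At any critical point we obtain
\begin{equation}\label{eq:foc}
\int_\R(F-G)\,v\,e^t\dd t=0\quad\text{for } v=f,\quad v=tf,\quad\text{and, if $a,b>0$,}\quad v=\int_{-\infty}^t(u-\E T)f(u)\dd u .
\end{equation}

The main observation of this section is that the difference of two distribution functions in the family satisfies a system of the same form as Eq.~\eqref{eq:tangent}. One count of zeros therefore applies both to the error of a fit and to the directions in which the fit can move.

\begin{lemma}\label{lem:zeros}
Let $Q(y)=d_0+d_1y-d_2y^2$. Let $u,g,h,\rho,\omega,\psi$ be smooth functions on $\R$ with $\omega>0$, $\psi'>0$, $u\not\equiv0$, and
\[
u'=\omega g,\qquad g'=-h,\qquad h'=\rho h+Q(\psi),\qquad u(\pm\infty)=0 .
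\]
Then $u$ has at most $1+\deg Q$ zeros counted with multiplicity, where $\deg0=-1$. If it has three, then $u$ has the sign of $-d_2$ for large $t$.
\end{lemma}
\begin{proof}
Put $k=he^{-\int\rho}$, so that $k'=Q(\psi)e^{-\int\rho}$. Suppose that $u$ has $N$ zeros. By Rolle's theorem and $u(\pm\infty)=0$, the functions $g$, $k$ and $Q(\psi)$ have at least $N+1$, $N$ and $N-1$ zeros. This proves the bound when $Q\ne0$. When $Q=0$ the function $k$ is constant. The constant is not zero, since otherwise $u$ would be monotone and so would vanish. Hence $N=0$.

If $N=3$, all these counts are exact. Then $g'$ has no zero beyond the last zero of $g$, so $g$ and $g'$ eventually have the same sign. The same holds for $k$ and $k'$. Since $u\to0$, the eventual signs of $u$ and $u'$ are opposite. It follows that $u$, $h$ and $Q(\psi)$ have the same eventual sign. Both roots of $Q$ lie in the range of $\psi$, so this is the sign of $-d_2$.
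\end{proof}

\begin{prop}\label{prop:descent}
Let $\theta\ne\theta_*$ have $\tau>0$, and put $D=F_\theta-F_*$. Then $D$ has at most three zeros, and there is an admissible direction at $\theta$ whose derivative $v$ satisfies $Dv<0$ wherever $D\ne0$.
\end{prop}
\begin{proof}
Lemma \ref{lem:zeros} applies to $u=D$ with
\[
g=\log\frac f{f_*},\quad \omega=\int_0^1f^xf_*^{1-x}\dd x,\quad h=\psi-\psi_*,\quad Q=P-P_*,\quad \rho=c_{1*}-c_{2*}(\psi+\psi_*).
\]
So $D$ has at most three zeros. Let $j\le3$ be the number at which it changes sign. The directions whose polynomial has degree at most $j-1$ form a space of dimension $j+1$. By Lemma \ref{lem:smooth}, one of them gives a nonzero $v$ that vanishes at these $j$ points. By Lemma \ref{lem:zeros} these zeros are simple and $v$ has no others. Reversing the direction if necessary, we have $Dv<0$ wherever $D\ne0$.

It remains to check admissibility when $c_2=0$. If $j\le2$ then $d_2=0$. If $j=3$, the coefficient of $y^2$ in $P-P_*$ is $c_{2*}>0$, so $D$ is eventually positive. Then $v$ is eventually negative, and so $d_2>0$.
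\end{proof}

We state the next result for sequences, since this is the form needed for samples.

\begin{prop}\label{prop:limit}
Suppose that $G_n\to F_*$ uniformly and that $\bar G_n(t)\le Ce^{-\gamma t}$ for some $\gamma>1/2$. If $\theta_n$ is a critical point of $R_{G_n}$ and $\theta_n\to\theta\in\Theta$, then $\theta=\theta_*$.
\end{prop}
\begin{proof}
Write $F_n=F_{\theta_n}$, $f=f_\theta$ and $D=F_\theta-F_*$. By dominated convergence, $F_n-G_n\to D$ in $L^2$.

Suppose first that $\tau>0$. A direction admissible at $\theta$ is admissible at $\theta_n$ for large $n$, so the derivative of $R_{G_n}$ at $\theta_n$ in that direction is nonnegative. By Lemma \ref{lem:smooth} we get $\langle D,v\rangle\ge0$ in the limit. Proposition \ref{prop:descent} now gives $\theta=\theta_*$.

Next suppose that $\tau=0$. We will reach a contradiction. The identities \eqref{eq:foc} pass to the limit with $D$ in place of $F-G$. We claim that in addition
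\begin{equation}\label{eq:heat}
\int_\R D(t)e^t\dd f(t)\ge0 .
\end{equation}
Apply Lemma \ref{lem:noise} at $\theta_n$, where $s_n\to0$. We can choose $\tilde s_n\in(s_n,s_n+1/n)$ so that
\[
R_{G_n}(\tilde\theta_n)-R_{G_n}(\theta_n)\ge-V_n/n .
\]
Indeed, for fixed $n$ and $\tilde s_n\downarrow s_n$, the left side is eventually nonnegative at a local minimum, and it is $o(\tilde s_n-s_n)$ at an interior stationary point. By Eq.~\eqref{eq:noise} this inequality says that
\[
\int\phi_n\dd\nu_n\ge-\frac2n,\qquad \phi_n=(F_{\tilde\theta_n}+F_n-2G_n)e^t,\qquad \nu_n=\kappa_n*\mathrm{d}f_n .
\]
Since $\tilde\theta_n\to\theta$, we have $\phi_n\to2De^t$ locally uniformly. Also $|\phi_n|\le C\min(e^t,e^{(1-\lambda)t})$ for some $\lambda\in(1/2,1/b)$. The measures $\nu_n$ tend to $\mathrm{d}f$ as distributions, because $\kappa_n$ tends to the unit mass at $0$ and $f_n\to f$ in $L^1(\mathrm{d}t)$. By unimodality $|\mathrm{d}f_n|$ has total mass $2\max f_n$, and it has mass at most $f_n(t)$ on $(t,\infty)$ when $t>m_n$. So Eq.~\eqref{eq:envelope} and Lemma \ref{lem:noise} show that $\int(1+e^{t/2})\dd|\nu_n|$ is bounded. The tails of $\int\phi_n\dd\nu_n$ are therefore uniformly small, and Eq.~\eqref{eq:heat} follows.

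If $a=0$, then $\mathrm{d}f=b^{-1}(\delta_m-f\dd t)$ by Eq.~\eqref{eq:laplace}. Eqs.~\eqref{eq:foc} and \eqref{eq:heat} give $D(m)\ge0$, whereas $D(m)=-F_*(m)<0$. If $b=0$ they give $D(m)\le0$ in the same way, whereas $D(m)=\bar F_*(m)>0$.

Finally let $a,b>0$. Write $I_-=(-\infty,m)$, $I_+=(m,\infty)$ and $L_\pm=\int_{I_\pm}Dfe^t\dd t$. The third function in Eq.~\eqref{eq:foc} equals $a(t-m-b)f$ on $I_-$ and $-b(t-m+a)f$ on $I_+$. Hence Eqs.~\eqref{eq:foc} and \eqref{eq:heat} become
\[
\int_{I_\pm}(t-m)Dfe^t\dd t=0,\qquad L_-+L_+=0,\qquad \frac{L_-}a-\frac{L_+}b\ge0 .
\]
In particular $L_-\ge0\ge L_+$. The function $g=\log(f/f_*)$ is strictly convex on the closure of each half-line. So $D$ does not vanish identically on either half-line, and by the first identity it takes both signs on each.

Suppose that on $I_\pm$ all positive values of $D$ came before all negative ones. Then $(t-z)D\le0$ on $I_\pm$ for some $z\in I_\pm$, and
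\[
0>\int_{I_\pm}(t-z)Dfe^t\dd t=(m-z)L_\pm\ge0,
\]
which is impossible. Therefore $D$ has signs $-,+,-,+$ at four increasing points. Since $D(\pm\infty)=0$, the functions $D'$ and $g$ have signs $-,+,-,+,-$ at five increasing points. Either the first three or the last three of these lie in one closed half-line. This contradicts the convexity of $g$ there.
\end{proof}

\begin{theorem}\label{thm:pop}
If $\zeta>1/2$, then $\theta_*$ is the only critical point of $R_{F_*}$ on $\Theta$.
\end{theorem}
\begin{proof}
The point $\theta_*$ is the global minimum. For any critical point, apply Proposition \ref{prop:limit} to constant sequences.
\end{proof}

\section{The Sample CRPS of the Generalized Beta-Prime Family}

To pass from the population to a sample we must control critical points that leave every compact subset of $\Theta$ as the sample grows. Whether this can be done depends on the tail index.

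\subsection{Tail Index at Least One}

For $K\ge1$ we consider data distributions that satisfy
\begin{equation}\label{eq:tail}
\bar G(t+u)\le Ke^{-u}\,\bar G(t)\qquad\text{for all }t,u\ge0 .
\end{equation}
In the original units this reads $\Prob(Y>\lambda x)\le(K/\lambda)\Prob(Y>x)$ for $x,\lambda\ge1$.

\begin{prop}\label{prop:tight}
Suppose that $G_n\to F_*$ uniformly, that every $G_n$ satisfies Eq.~\eqref{eq:tail} with the same $K$, and that $\theta_n$ is a critical point of $R_{G_n}$. Then a subsequence of $\theta_n$ converges in $\Theta$.
\end{prop}
\begin{proof}
We drop the index $n$ where we can, and put $w=\bar Ge^t$. Fix $t_0\le0$ with $F_*(t_0)<1/4$. After multiplying $K$ by $e^{-t_0}$ we have $w\le K$ everywhere, and $w(t')\le Kw(t)$ for $t_0\le t\le t'$.

\emph{No mass escapes to $+\infty$.} Integration by parts and Eq.~\eqref{eq:foc} give
\begin{equation}\label{eq:normbound}
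\tfrac12\|\bar F\|^2=\int\bar Ffe^t\dd t=\int wf\dd t\le K .
\end{equation}
In particular $\bar F(t)^2e^t\le2K$.

\emph{Not all of the mass escapes to $-\infty$.} Suppose that $\bar F(t_0)\to0$ along a subsequence. For large $n$ we have $F(t_0)>1/2$ and $G(t_0)<1/4$. This has two consequences. First, $f/F$ is nonincreasing by log-concavity, so
\begin{equation}\label{eq:flat}
f(t')\le2f(t)\qquad\text{for }t_0\le t\le t' .
\end{equation}
Second, if $k$ is positive and increasing on $(-\infty,t_0]$, the substitution $u=F(t)$ gives
\begin{equation}\label{eq:left}
\int_{-\infty}^{t_0}(F-G)kf\dd t\ge k\!\left(F^{-1}(\tfrac14)\right)\int_0^{F(t_0)}\left(u-\tfrac14\right)\dd u>0 .
\end{equation}

Let $t_1=\inf\{t\ge t_0:\bar F(t)\ge\bar G(t)/2\}$. If $t_1$ were infinite, then $F>G$ on $[t_0,\infty)$, and Eq.~\eqref{eq:left} with $k=e^t$ would contradict Eq.~\eqref{eq:foc}. So $t_1$ is finite. Moreover $t_1\to\infty$, because $\bar F(t_0)\to0$ while $\bar G\to\bar F_*>0$.

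Put $M=\bar F(t_1)e^{t_1}$. Then $w(t_1)\le2M\le w(t_1-)$. Hence $w\ge2M/K$ on $[t_0,t_1)$ and $w\le2KM$ on $[t_1,\infty)$. Taking $v=(t_1-t)f$ in Eq.~\eqref{eq:foc} gives
\[
A:=\int_{-\infty}^{t_1}(t_1-t)(\bar G-\bar F)fe^t\dd t=\int_{t_1}^\infty(t-t_1)(\bar G-\bar F)fe^t\dd t .
\]
In the first integral we use Eq.~\eqref{eq:left} with $k=(t_1-t)e^t$, and $\bar G-\bar F\ge\bar G/2$ on $[t_0,t_1)$. This yields
\begin{equation}\label{eq:Alow}
A>\frac MK\int_{t_0}^{t_1}(t_1-t)f\dd t\ge0 .
\end{equation}
In the second we integrate by parts and use $2KM\bar F\le4K^2M^2e^{-t}+\bar F^2e^t/4$. This yields
\begin{equation}\label{eq:Aup}
A\le2KM\int_{t_1}^\infty\bar F\dd t-\frac12\int_{t_1}^\infty\bar F^2e^t\dd t\le4K^2M^2e^{-t_1}-\frac14\int_{t_1}^\infty\bar F^2e^t\dd t .
\end{equation}
Since $A>0$, we have $M>0$ and $\int_{t_1}^\infty\bar F^2e^t\dd t\le16K^2\bar F(t_1)^2e^{t_1}$. With $\ell=\log(1+64K^2)$ it follows that $\bar F(t_1+\ell)\le\bar F(t_1)/2$. So $f\ge\bar F(t_1)/(2\ell)$ somewhere in $[t_1,t_1+\ell]$. By Eq.~\eqref{eq:flat}, $f\ge Me^{-t_1}/(4\ell)$ on all of $[t_0,t_1]$. Eqs.~\eqref{eq:Alow} and \eqref{eq:Aup} now give $(t_1-t_0)^2\le32K^3\ell$, which contradicts $t_1\to\infty$.

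\emph{The mass does not collapse to a point.} By the first two steps, Lemma \ref{lem:compact}(b) applies for large $n$. Suppose that $m_n\to m$ and $\sigma_n=a_n+b_n+\sqrt{\tau_n}\to0$. Along a subsequence the parameter of $Z_n=(T_n-m_n)/\sigma_n$ converges in $\Theta^+$, to that of a variable $Z$. Eq.~\eqref{eq:foc} says that
\[
\E\left[\left(F_{Z_n}(Z_n)-G_n(m_n+\sigma_nZ_n)\right)e^{\sigma_nZ_n}Z_n^j\right]=0,\qquad j=0,1 .
\]
By dominated convergence $\E[(F_Z(Z)-F_*(m))Z^j]=0$ for $j=0,1$. Then $Z$ and $F_Z(Z)$ are uncorrelated, which is impossible for a continuous variable.

Hence a subsequence converges in $\Theta^+$. Its limit lies in $\Theta$ by Eq.~\eqref{eq:normbound} and Fatou's lemma.
\end{proof}

\begin{theorem}\label{thm:stable}
Let $\zeta\ge1$ and $K\ge1$. There is an $\varepsilon>0$, depending on $\theta_*$ and $K$, with the following property. If $G$ satisfies Eq.~\eqref{eq:tail} and $\sup|G-F_*|<\varepsilon$, then $R_G$ has exactly one critical point on $\Theta$. This point is interior and is the global minimum. For fixed $K$ it tends to $\theta_*$ as $\sup|G-F_*|\to0$.
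\end{theorem}
\begin{proof}
It is enough to consider a sequence $G_n$ that satisfies Eq.~\eqref{eq:tail} and tends uniformly to $F_*$. Then $\bar G_n\le Ke^{-t}$, and so $\bar G_n\to\bar F_*$ in $L^2$. By Propositions \ref{prop:tight} and \ref{prop:limit}, any neighborhood of $\theta_*$ contains all critical points of $R_{G_n}$ once $n$ is large.

Near $\theta_*$ the Hessian of $R_{G_n}$ has entries
\[
2\langle\partial_iF_\theta,\partial_jF_\theta\rangle+2\langle F_\theta-G_n,\partial_i\partial_jF_\theta\rangle .
\]
The first matrix is continuous in $\theta$ and positive definite, by Lemma \ref{lem:smooth}. From Eq.~\eqref{eq:gbp} we have $|\partial_i\partial_jf_\theta|\le C(1+t^2)f_\theta$, so the second is $O(\|F_\theta-G_n\|)$. Thus $R_{G_n}$ is strictly convex on a fixed small closed ball about $\theta_*$ for large $n$. It therefore has at most one critical point on $\Theta$.

By Lemma \ref{lem:compact}, $\|F_\theta-F_*\|$ is bounded away from zero outside the interior of this ball. Since $R_{G_n}(\theta_*)\to0$, the minimum of $R_{G_n}$ over the ball is its global minimum for large $n$.
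\end{proof}

\begin{theorem}\label{thm:sample}
Let $y_1,\dots,y_n$ be independent draws from a generalized Beta-prime distribution with $\zeta\ge1$. With probability tending to one, $n^{-1}\sum_iCRPS(F_\theta|y_i)$ has exactly one critical point on $\Theta$, and this point is interior and is the global minimum. It converges to $\theta_*$ in probability.
\end{theorem}
\begin{proof}
Let $G_n$ be the empirical distribution function of the $\log y_i$. It tends uniformly to $F_*$ almost surely. If $\Gamma_n$ is the empirical distribution function of $n$ independent uniform variables with minimum $U_{(1)}$, then
\[
\sup_{0<u\le1}\frac{\Gamma_n(u)}u\qquad\text{and}\qquad\sup_{U_{(1)}\le u\le1}\frac u{\Gamma_n(u)}
\]
are bounded in probability (\cite{SW}, Section 10.3). So for large $M$, with probability close to one uniformly in $n$, we have $\bar G_n\le M\bar F_*$ everywhere and $\bar F_*\le M\bar G_n$ wherever $\bar G_n>0$. Since $\zeta\ge1$, the function $F_*$ satisfies Eq.~\eqref{eq:tail} with some constant $K_*$. On this event $G_n$ satisfies it with $K=M^2K_*$, and Theorem \ref{thm:stable} applies.
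\end{proof}

A descent method could still fail by approaching a deterministic forecast, which is not in $\Theta$. This cannot happen if it starts from a forecast that beats the sample median.

\begin{corollary}
Let $S(\theta)$ be the mean CRPS of a sample, and let $S_0=\min_xn^{-1}\sum_i|y_i-x|$. The set $\{S\le L\}$ is compact for every $L<S_0$. If $S$ has only one critical point, as in Theorem \ref{thm:sample}, then $\{S<L\}$ is connected for every $L\le S_0$.
\end{corollary}
\begin{proof}
Along a sequence in $\{S\le L\}$ the norm $\|\bar F\|$ is bounded. So no mass escapes to $+\infty$, and any limit in $\Theta^+$ lies in $\Theta$. If there is no convergent subsequence, Lemma \ref{lem:compact}(b) shows that $X$ tends in law to a constant $x\ge0$ along a subsequence. Fatou's lemma then gives $L\ge n^{-1}\sum_i|y_i-x|\ge S_0$. This proves compactness. It follows that for $L\le S_0$ the function $S$ attains its infimum on each component of the open set $\{S<L\}$. Each component therefore contains a local minimum.
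\end{proof}

\subsection{Tail Index Below One}

When $\zeta<1$ the largest observation can create a minimum of its own. The corresponding forecast puts almost all of its mass near zero, and spends a mass of order $1/n$ on that observation.

\begin{theorem}\label{thm:heavy}
Let $y_1,\dots,y_n$ be independent draws from a generalized Beta-prime distribution with $1/2<\zeta<1$. There is a $\pi_0>0$ such that, for all large $n$, the mean CRPS has a local minimum on $\Theta$ that is not global with probability at least $\pi_0$.
\end{theorem}
\begin{proof}
Divide the data by the largest value $y_{\max}$. This translates $m$ and multiplies the score by a constant. Then $n\bar G_n=\ind_{\{t<0\}}+N$, where $N(t)$ counts the other observations with $\log(y_i/y_{\max})>t$. Writing $\Lambda_\theta=n\bar F_\theta$, we have
\begin{equation}\label{eq:split}
n^2R_{G_n}(\theta)=J(\Lambda_\theta)-2\langle\Lambda_\theta,N\rangle+\text{const},\qquad J(\Lambda)=\|\Lambda-\ind_{\{t<0\}}\|^2 .
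\end{equation}

\emph{A limiting problem.} Let $\Lambda_0(t)=(1-t)_+/e$. Direct integration gives
\[
\left\langle\ind_{\{t<0\}}-\Lambda_0,\,(z-t)_+\right\rangle=
\begin{cases}
e^z-(3-z)e^{z-1},&z\le0,\\
1+z-(3-z)e^{z-1},&0\le z\le1,\\
0,&z\ge1 .
\end{cases}
\]
This is never positive: the first expression is negative because $e<3$, and the second increases to $0$. Every nonnegative, nonincreasing, convex $\Lambda\in L^2$ is a nonnegative mixture of the functions $(z-t)_+$. Hence $\langle\ind_{\{t<0\}}-\Lambda_0,\Lambda-\Lambda_0\rangle\le0$, that is,
\begin{equation}\label{eq:proj}
J(\Lambda)\ge J(\Lambda_0)+\|\Lambda-\Lambda_0\|^2 .
\end{equation}

\emph{A barrier.} Fix $\eta\in(0,1-\zeta)$, so that $\eta<1/2$. Let $U_n=\{\theta\in\Theta:\|\Lambda_\theta-\Lambda_0\|\le\delta\}$. By monotonicity, a small $\delta$ forces $\Lambda_\theta$ to be uniformly close to $\Lambda_0$ on any given bounded interval, whatever $n$ is. Choose $t_2<0$ with $\Lambda_0(t_2-1)<e^\eta\Lambda_0(t_2)$. Then fix $\delta$ so small that on $U_n$
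\[
\Lambda_\theta(t_2-1)\le e^\eta\Lambda_\theta(t_2)\le C,\qquad \Lambda_\theta(0)\ge\tfrac13,\qquad \Lambda_\theta(1)\le\Lambda_\theta(0)/e .
\]
Since $\Lambda_\theta$ is log-concave, it follows that
\begin{equation}\label{eq:dom}
\Lambda_\theta(t)\le C\min(e^{-\eta t},e^{-t})\qquad(\theta\in U_n),
\end{equation}
with $C$ independent of $n$. The right side is in $L^2$.

For large $n$, each $F_\theta$ with $\theta\in U_n$ gives mass at least $1/(6n)$ to $[0,1]$ and at least $1/2$ to $(-\infty,-1]$. So $U_n$ is compact, by Lemma \ref{lem:compact}(b) and Eq.~\eqref{eq:dom}. It contains the power function parameter $\theta_n^0=(1,0,en,0)$ for large $n$, because $\Lambda_{\theta_n^0}\to\Lambda_0$ in $L^2$.

Consider any sequence $\theta_n\in U_n$ with $\|\Lambda_{\theta_n}-\Lambda_0\|=\delta$. By Helly's theorem and Eq.~\eqref{eq:dom}, a subsequence of $\Lambda_{\theta_n}$ converges pointwise and in $L^2$ to some $\Lambda$. This is also the pointwise limit of the convex functions $-n\log F_{\theta_n}$. So $\Lambda$ is convex and Eq.~\eqref{eq:proj} applies. We conclude that for large $n$
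\begin{equation}\label{eq:barrier}
J(\Lambda_\theta)\ge J(\Lambda_{\theta_n^0})+\delta^2/2\qquad\text{whenever }\|\Lambda_\theta-\Lambda_0\|=\delta .
\end{equation}

\emph{The other observations.} By Eq.~\eqref{eq:dom}, on $U_n$ we have
\[
0\le\langle\Lambda_\theta,N\rangle\le C\Sigma_n,\qquad \Sigma_n=\sum_{y_i<y_{\max}}(y_i/y_{\max})^{1-\eta}.
\]
Suppose that $2C\Sigma_n<\delta^2/2$. Eqs.~\eqref{eq:split} and \eqref{eq:barrier} then show that the minimum of $R_{G_n}$ over $U_n$ is attained where $\|\Lambda_\theta-\Lambda_0\|<\delta$. It is therefore a local minimum on $\Theta$.

To bound the probability of this event, return to the original units and put $x_n=n^{1/\zeta}$. Since $1-\eta>\zeta$, there is a $C_1$ with $n\E[(y_1/x_n)^{1-\eta}\mid y_1\le x_n]\le C_1$ for all $n$. Consider the event that one observation exceeds $Mx_n$, where $M>1$, while the others are at most $x_n$ and satisfy $\sum(y_i/x_n)^{1-\eta}\le2C_1$. By Markov's inequality its probability is at least
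\[
\tfrac12\,n\,\Prob(y_1>Mx_n)\,\Prob(y_1\le x_n)^{n-1},
\]
which has a positive limit. On this event $\Sigma_n\le2C_1M^{\eta-1}$, which is small enough for a suitable fixed $M$.

\emph{The minimum is not global.} In the original units the local minimizer has $\|\bar F\|^2\le Cy_{\max}/n^2$. This tends to zero in probability, because $1/\zeta<2$. Since $\E\sqrt{y_1}<\infty$, the law of large numbers in $L^2$ gives $\|\bar G_n-\bar F_*\|\to0$. So $R_{G_n}$ is close to $\|\bar F_*\|^2>0$ at the local minimizer and close to $0$ at $\theta_*$, outside an event of vanishing probability.
\end{proof}

\section{Several Special Cases and Extensions}

The results in this section concern the population objective.

\subsection{The Singh-Maddala, Dagum and Log-Logistic Distributions}

A stationary point within a subfamily need not be stationary in the full family, so these cases require their own count of zeros.

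\begin{corollary}
Let $F_*$ be a Singh-Maddala, Dagum or log-logistic distribution with $\zeta>1/2$. Then $\theta_*$ is the only stationary point of $R_{F_*}$ restricted to the same subfamily of $\Theta$.
\end{corollary}
\begin{proof}
When $\alpha=1$, the hazard rate $\chi=f/\bar F$ satisfies $\chi'>0$ and $(\log\chi)'=p-\chi/\beta$. Let $u$ and $h$ be the differences of $-\log\bar F$ and of $\log\chi$ between two members of the subfamily, or their derivatives in a direction within it. In both cases
\[
u(-\infty)=0,\qquad u'=\omega h,\qquad h'=\rho h+Q(\chi),
\]
where $\omega>0$ and $\rho$ are smooth and $Q$ is the difference or derivative of $p-y/\beta$. Rolle's theorem again shows that a nonzero $u$ has at most $1+\deg Q$ zeros. The corresponding difference or derivative of $F$ is a positive smooth multiple of $u$. The proof of Proposition \ref{prop:descent}, now with $j\le2$, gives a direction of strict descent within the subfamily at every $\theta\ne\theta_*$. For the log-logistic family $Q$ is constant and $j\le1$. The reflection $t\mapsto-t$ exchanges $\alpha$ and $\beta$ and preserves the sign of $Dv$, which gives the Dagum case.
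\end{proof}

\subsection{The Threshold-Weighted CRPS}

Replacing $e^t\dd t$ by a measure $\mu$ gives the threshold-weighted CRPS \cite{GRan}. A discrete $\mu$ gives the ranked probability score of grouped data.

\begin{corollary}
Suppose that the support of $\mu$ has at least four points. If $\theta$ is interior and $\int(F_\theta-F_*)\nabla_\theta F_\theta\dd\mu$ converges absolutely and equals zero, then $\theta=\theta_*$.
\end{corollary}
\begin{proof}
Otherwise Proposition \ref{prop:descent} gives a direction with $Dv\le0$ everywhere and $Dv<0$ outside at most three points. Then $\int Dv\dd\mu<0$.
\end{proof}

\subsection{Regression on the Scale Parameter}

\begin{corollary}
Let $\xi$ be a bounded random vector with nonsingular covariance. Let $Y=e^{\gamma_*\cdot\xi}Y_0$, where $Y_0$ is independent of $\xi$ and has parameter $\theta_*$ with $\zeta>1$. Forecast $Y$ by $e^{\gamma\cdot\xi}X$, where $X$ has parameter $\theta\in\Theta$. Then $(\gamma_*,\theta_*)$ is the only critical point of the expected CRPS.
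\end{corollary}
\begin{proof}
Let $k(u)$ be the value of $R_{F_*}$ after $m$ is increased by $u$, and put $\Delta=(\gamma-\gamma_*)\cdot\xi$. Up to a constant the expected score is $\E[e^{\gamma_*\cdot\xi}k(\Delta)]$. We have
\[
k'(u)=2e^u\int\left(F_*(t+u)-F_\theta(t)\right)f_\theta(t)e^t\dd t,
\]
and the integral is strictly increasing in $u$. At a critical point, stationarity in $m$ shows that $k'$ has a zero $u_0$. Stationarity in $m$ and $\gamma$ gives $\E[e^{\gamma_*\cdot\xi}k'(\Delta)(\Delta-u_0)]=0$. The integrand is positive unless $\Delta=u_0$. So $\Delta$ is constant and $\gamma=\gamma_*$. Now Theorem \ref{thm:pop} gives $\theta=\theta_*$.
\end{proof}

\section{Comparison with Maximum Likelihood}

Limiting models are a known source of difficulty for maximum likelihood \cite{Cheng}. The following result shows that Theorem \ref{thm:sample} has no counterpart for the likelihood on $\Theta$, at any tail index.

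\begin{prop}\label{prop:lik}
Let $t_i=\log y_i$ be a nonconstant sample with maximum $\hat m$ and mean $\bar t$, and put $\hat a=\hat m-\bar t$. The power function parameter $\hat\theta=(\hat m,0,\hat a,0)$ is a local maximum of $\mathcal L(\theta)=\sum_i\log f_\theta(t_i)$ on $\Theta^+$, and hence on $\Theta$. For independent draws from any generalized Beta-prime distribution, almost surely it is not a global maximum on $\Theta$ once $n$ is large.
\end{prop}
\begin{proof}
For $\theta$ near $\hat\theta$, Eq.~\eqref{eq:series} gives $T=W-aE_0'$. Here $W$ is independent of $E_0'$, and is log-concave or constant. Define $k$ by $\E e^{-W/a}=e^{-k/a}$. As $\theta\to\hat\theta$, the sum of the squared scales in $W$ tends to zero and $\E W\to\hat m$. So $k$ is finite and $k\to\hat m$. Let $\tilde W$ have the law of $W$ tilted by $e^{-W/a}$. Then
\[
f_\theta(t)=a^{-1}e^{(t-k)/a}\,\Prob(\tilde W\ge t).
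\]
Since $\E e^{\tilde W/a}=e^{k/a}$, Jensen's inequality gives $\E\tilde W\le k$. The function $-n\log a-n\hat a/a$ is largest at $a=\hat a$, where it equals $\mathcal L(\hat\theta)$. Therefore
\[
\mathcal L(\theta)\le\mathcal L(\hat\theta)+n(\hat m-k)/a+\log\Prob(\tilde W\ge\hat m).
\]
If $k\ge\hat m$, this is at most $\mathcal L(\hat\theta)$. Suppose that $k<\hat m$. A log-concave variable exceeds its mean with probability at most $1-1/e$ (Gr\"unbaum's inequality, \cite{LV}, Lemma 5.4). So the last term is at most $\log(1-1/e)$, which outweighs the middle term when $\theta$ is close to $\hat\theta$.

For generalized Beta-prime data $\hat a\to\infty$ almost surely, so $\mathcal L(\hat\theta)/n=-1-\log\hat a\to-\infty$. At any fixed interior point of $\Theta$, the ratio $\mathcal L/n$ has a finite limit.
\end{proof}

\section{Conclusion}

For a large sample from a generalized Beta-prime distribution with tail index at least one, with high probability any stationary point or local minimum of the CRPS is the minimum CRPS estimate itself. This covers the finite-mean range in which the closed form of \cite{LeDuc} applies. The threshold is exact, although the population objective shows no change at it.

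The constant $\varepsilon$ in Theorem \ref{thm:stable} comes from a compactness argument, so we do not obtain an explicit sample size. We make no claim about data far from the family, or about interior local maxima of the likelihood. Sample versions of the subfamily and regression results are not proved here.

\end{document}
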